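# A Short Proof of the I.I.D. Representation in Copula-Based Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noh, El Ghouch and Bouezmarni showed that the error of their copula-based regression estimator at a fixed point is an average of i.i.d. terms up to $o_p(n^{-1/2})$. We give a short elementary proof. One exact identity splits the error into two terms. The mean value theorem handles the first, and the first two moments of a binomial variable handle the second. As in the original, the response is integrable, the estimators of the covariate margins and of the copula parameter are asymptotically linear, and the copula density of the covariates is positive at the point of interest. The joint copula density has first derivatives that are continuous there in its arguments and parameter, including at the endpoints of the response coordinate. The remaining tail and moment conditions of the original theorem are not needed.

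## 1 Introduction

Consider a real response $Y$ and covariates $\boldsymbol X=(X_1,\dots,X_d)^\top$ with continuous distribution functions $F_0,F_1,\dots,F_d$, and put $\boldsymbol F(\boldsymbol x)=(F_1(x_1),\dots,F_d(x_d))$. When the copula of $(Y,\boldsymbol X)$ has a density $c$, the regression function is

$$
m(\boldsymbol x)=\frac{e(\boldsymbol F(\boldsymbol x))}{c_{\boldsymbol X}(\boldsymbol F(\boldsymbol x))},\qquad
e(\boldsymbol u)=\int_0^1F_0^{-1}(t)\,c(t,\boldsymbol u)\,dt,\qquad
c_{\boldsymbol X}(\boldsymbol u)=\int_0^1c(t,\boldsymbol u)\,dt. \tag{1}
$$

Noh et al. (2012, 2013) estimated $m$ by inserting a parametric copula and nonparametric margins in (1). Their main theorem is an i.i.d. representation of this estimator. We follow the statements and theorem numbers of the 2012 version.

Their proof expands each estimated weight around the unobserved value $F_0(Y_i)$. It bounds three remainders, using the uniform rate of convergence of the empirical distribution function. It then projects two V-statistics and simplifies one projection by an integration by parts. With several covariates, the argument is needed once for the numerator and once for the denominator.

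Later work has mostly widened the setting; see Bouezmarni et al. (2020) for censored responses and Hamori et al. (2020) for missing data. Rémillard et al. (2017) treat conditional quantiles by empirical process methods. Nagler and Vatter (2018) treat general estimating equations, including mean regression, under Donsker conditions. Dette et al. (2014) study misspecification, and Dette and Dörr (2026) test for it, assuming twice continuously differentiable copula densities.

The proof below starts by sorting the responses. The weights are then evaluated on the deterministic grid $i/n$, so they depend on the data only through a finite-dimensional parameter. The estimated weight function lies within $O_p(n^{-1/2})$ of its limit. In the term that carries the sampling error of the responses, this crude bound is already enough. Centering at $m(\boldsymbol x)$ removes the need to expand the denominator. The argument uses no V-statistics, no uniform bound on the empirical distribution function and no weak convergence theory, and it covers every $d$ at once.

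The tools come from the theory of L-statistics; see Shorack (1972), Boos (1979) and Serfling (1980, Chapter 8). In particular, it is classical to rewrite an L-statistic as an integral over the response axis and, for a fixed Lipschitz weight function, to bound the remainder by a multiple of $\int(\hat F_0-F_0)^2dy$. Chen and Shao (2007, Section 3.3) give Berry–Esseen bounds in that setting, and Kaji (2019) treats random weights by the functional delta method. Our contribution is to arrange the classical calculation so that it absorbs the estimated parameters, the grid and the ratio together. No result from these works is assumed.

Section 2 sets out the estimator and the assumptions, and Section 3 states the representation. Section 4 covers a misspecified copula, and Section 5 concludes. The complete proof is in the Appendix.

## 2 Theoretical Background

We observe independent copies $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, of $(Y,\boldsymbol X)$, and we fix a point $\boldsymbol x$. The copula density is the member $c(\cdot\,;\boldsymbol\theta_0)$ of a family indexed by $\Theta\subset\mathbb R^p$. Write $\hat F_0$ for the empirical distribution function of the responses. The estimators $\tilde F_j$ of $F_j$ and $\hat{\boldsymbol\theta}$ of $\boldsymbol\theta_0$ take values in $[0,1]$ and $\Theta$, and they satisfy the following conditions of Noh et al. (2012).

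**Assumption A.** For $j=1,\dots,d$,
$$\tilde F_j(x_j)=n^{-1}\sum_{i=1}^nI(X_{i,j}\le x_j)+o_p(n^{-1/2}).$$

**Assumption B.** For some $\boldsymbol\eta_i=\boldsymbol\eta(F_0(Y_i),\boldsymbol F(\boldsymbol X_i);\boldsymbol\theta_0)$ with mean zero and finite second moment,
$$\hat{\boldsymbol\theta}-\boldsymbol\theta_0=n^{-1}\sum_{i=1}^n\boldsymbol\eta_i+o_p(n^{-1/2}).$$

We combine $\boldsymbol u$ and $\boldsymbol\theta$ into one parameter $\lambda=(\boldsymbol u,\boldsymbol\theta)$ and write $c(t,\lambda)$, $e(\lambda)$ and $c_{\boldsymbol X}(\lambda)$ for the functions in (1). Put $\lambda_0=(\boldsymbol F(\boldsymbol x),\boldsymbol\theta_0)$ and $\hat\lambda=(\tilde{\boldsymbol F}(\boldsymbol x),\hat{\boldsymbol\theta})$. The numerator and denominator of (1) are estimated by

$$
\hat e=n^{-1}\sum_{i=1}^nY_i\,c(\hat F_0(Y_i),\hat\lambda),\qquad
\hat c_{\boldsymbol X}=n^{-1}\sum_{i=1}^nc(\hat F_0(Y_i),\hat\lambda).
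$$

**Notations.**

- $\boldsymbol\xi_i\in\mathbb R^{d+p}$ consists of the $d$ entries $I(X_{i,j}\le x_j)-F_j(x_j)$ followed by $\boldsymbol\eta_i$. Its sample mean is $\bar{\boldsymbol\xi}$.
- $\gamma_i=\int_{\mathbb R}\{I(Y_i\le y)-F_0(y)\}\,c(F_0(y),\lambda_0)\,dy$.
- $E_i=\boldsymbol\xi_i^\top\nabla e(\lambda_0)-\gamma_i$ and $C_i=\boldsymbol\xi_i^\top\nabla c_{\boldsymbol X}(\lambda_0)$.

These are the variables $E_i$ and $C_i$ of Noh et al. (2012). They write $I(G(Z)\le G(z))$ where we write $I(Z\le z)$, with $G$ the distribution function of $Z$. Almost surely the two agree for all $z$, because $Z=G^{-1}(G(Z))$ almost surely.

Assumptions A and B and Chebyshev's inequality give

$$
\Delta:=\hat\lambda-\lambda_0=\bar{\boldsymbol\xi}+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{2}
$$

**Assumption C.**

(C1) $\mathbb E|Y|<\infty$.

(C2) The function $c$ is differentiable on $[0,1]\times\Lambda$, where $\Lambda$ is a convex neighbourhood of $\lambda_0$ relative to $[0,1]^d\times\Theta$. Its gradient is continuous, jointly in $(t,\lambda)$, at every point of $[0,1]\times\{\lambda_0\}$.

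These are conditions (C1)(i) and (C2) of Noh et al. (2012), with continuity required only along one segment. Their conditions (C1)(ii), (C3) and (C4) are not imposed.

**Remark.** The original wording of (C2) suppresses $\boldsymbol\theta$, but the original proof uses joint continuity when it bounds the remainder $R_1$. Continuity for each fixed $\boldsymbol\theta$ would not make the theorem true, as the following example shows.

Let $\phi$ be smooth, odd and compactly supported, with $|\phi|\le1$ and $\phi(1)=1$. Define copula densities by $c(\cdot\,;0)=1$ and
$$c(t,\boldsymbol u;\theta)=1+(2t-1)\,\phi\big((u_1-\tfrac12)/\theta\big),\qquad 0<|\theta|\le\tfrac12.$$
For each $\theta$, all first partial derivatives are continuous in $(t,\boldsymbol u)$, and at $\theta_0=0$ they vanish identically. Take uniform margins, empirical $\tilde F_j$, $x_1=\frac12$ and $\hat\theta=\tilde F_1(\frac12)-\frac12$. Assumptions A and B and all the original moment and tail conditions hold. Yet, with probability tending to one, $\hat\theta\ne0$ and the $i$-th smallest response has weight $2i/n$. Thus $\hat e\to2/3$ and $\hat c_{\boldsymbol X}\to1$ in probability, whereas $m(\boldsymbol x)=1/2$.

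## 3 Main Results

Both theorems follow from a single expansion, proved in the Appendix. Under Assumptions A, B and C, for every constant $a$,

$$
(\hat e-a\hat c_{\boldsymbol X})-\{e(\lambda_0)-a\,c_{\boldsymbol X}(\lambda_0)\}
=n^{-1}\sum_{i=1}^n(E_i-aC_i)+o_p(n^{-1/2}). \tag{3}
$$

### 3.1 One covariate ($d=1$)

Here $c_{\boldsymbol X}=1$, and the estimator is $\hat m(x_1)=\hat e$. The choice $a=0$ gives the first result.

**Theorem 3.1** (Noh et al., 2012). *Let $d=1$ and let Assumptions A, B and C hold. Then*
$$\hat m(x_1)-m(x_1)=n^{-1}\sum_{i=1}^nE_i+o_p(n^{-1/2}).$$

### 3.2 Several covariates ($d\ge2$)

The estimator is now $\hat m(\boldsymbol x)=\hat e/\hat c_{\boldsymbol X}$. The choice $a=m(\boldsymbol x)$ leads to the main theorem, which also holds for this ratio when $d=1$.

**Theorem 3.2** (Noh et al., 2012). *Let Assumptions A, B and C hold, and let $c_{\boldsymbol X}(\lambda_0)>0$, so that (1) is defined. Then*
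$$
\hat m(\boldsymbol x)-m(\boldsymbol x)=n^{-1}\sum_{i=1}^n\frac{E_i-m(\boldsymbol x)C_i}{c_{\boldsymbol X}(\lambda_0)}+o_p(n^{-1/2}).
$$

Comparing both $I(Y_i\le y)$ and $F_0(y)$ with $I(0\le y)$ shows that
$$|\gamma_i|\le(|Y_i|+\mathbb E|Y|)\max_tc(t,\lambda_0).$$
The summands are therefore integrable, and they have mean zero by Fubini's theorem. Asymptotic normality follows whenever their variance is finite, for instance when $\mathbb EY^2<\infty$. The representation itself does not need a finite variance.

## 4 The Misspecified Case

Suppose now that the family need not contain the true copula. Let $\hat{\boldsymbol\theta}$ estimate a pseudo-true value $\boldsymbol\theta^*$, such as the Kullback–Leibler minimizer. Put $\lambda^*=(\boldsymbol F(\boldsymbol x),\boldsymbol\theta^*)$ and $m(\boldsymbol x;\boldsymbol\theta^*)=e(\lambda^*)/c_{\boldsymbol X}(\lambda^*)$. Define $E_i^*$ and $C_i^*$ as before, with $\boldsymbol\theta^*$ replacing $\boldsymbol\theta_0$.

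**Theorem 4.1** (Noh et al., 2012). *Let Assumptions A, B and C hold at $\boldsymbol\theta^*$, and let $c_{\boldsymbol X}(\lambda^*)>0$. Then $\hat m(\boldsymbol x)=\hat e/\hat c_{\boldsymbol X}$ satisfies*
$$
\hat m(\boldsymbol x)-m(\boldsymbol x)=m(\boldsymbol x;\boldsymbol\theta^*)-m(\boldsymbol x)
+n^{-1}\sum_{i=1}^n\frac{E_i^*-m(\boldsymbol x;\boldsymbol\theta^*)C_i^*}{c_{\boldsymbol X}(\lambda^*)}+o_p(n^{-1/2}).
$$

The proof of Theorem 3.2 uses correct specification only to identify $e(\lambda_0)/c_{\boldsymbol X}(\lambda_0)$ with $m(\boldsymbol x)$. Applied at $\lambda^*$ with $a=m(\boldsymbol x;\boldsymbol\theta^*)$, it proves Theorem 4.1.

## 5 Conclusion

Once the responses are sorted, the three representation theorems of Noh et al. (2012) reduce to one identity and two elementary estimates. Like the original, the argument requires the copula density to be smooth up to $t=0$ and $t=1$. Densities whose derivatives are unbounded at these endpoints are not covered.

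## Appendix

### Proof of Theorems 3.1 and 3.2

Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered responses, which are almost surely distinct. Put $D=\hat F_0-F_0$, and let $Q=F_0^{-1}$ and $\hat Q=\hat F_0^{-1}$ be the quantile functions, so that $\hat Q(t)=Y_{(\lceil nt\rceil)}$. Define

$$
J(t)=c(t,\lambda_0),\qquad \hat J(t)=c(\lceil nt\rceil/n,\hat\lambda),\qquad g(t)=\nabla_\lambda c(t,\lambda_0),\qquad L=\max_t|J'(t)|.
$$

Integrals without limits are over $t\in(0,1)$, and $e$, $c_{\boldsymbol X}$ stand for their values at $\lambda_0$. Since $\hat F_0(Y_{(i)})=i/n$,

$$
e=\int QJ,\qquad c_{\boldsymbol X}=\int J,\qquad \hat e=\int\hat Q\hat J,\qquad \hat c_{\boldsymbol X}=\int\hat J.
$$

By (C1), $\int|Q|<\infty$. By (C2) and compactness, $\nabla c$ is bounded near $[0,1]\times\{\lambda_0\}$. Differentiating under the integral gives $\nabla e(\lambda_0)=\int Qg$ and $\nabla c_{\boldsymbol X}(\lambda_0)=\int g$. The average in (3) is therefore

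$$
S_a=\bar{\boldsymbol\xi}^\top\!\int(Q-a)\,g\;-\;\int_{\mathbb R}J(F_0(y))\,D(y)\,dy. \tag{4}
$$

**The identity.** Because $Q(t)\le y$ is equivalent to $t\le F_0(y)$, and likewise for $\hat Q$,
$$\hat Q(t)-Q(t)=\int_{\mathbb R}\{I(t\le F_0(y))-I(t\le\hat F_0(y))\}\,dy.$$
The left side of (3) equals $\int(Q-a)(\hat J-J)+\int(\hat Q-Q)\hat J$. Since $\hat J$ is bounded and $\int|\hat Q-Q|<\infty$, Fubini's theorem turns this into

$$
\int(Q-a)(\hat J-J)\;-\;\int_{\mathbb R}\int_{F_0(y)}^{\hat F_0(y)}\hat J(t)\,dt\,dy, \tag{5}
$$

where the inner integral is oriented. We compare (5) with (4) term by term.

**The first term.** Let $\omega(r)$ be the supremum of $\|\nabla c(z)-\nabla c(t,\lambda_0)\|$ over $t\in[0,1]$ and $z\in[0,1]\times\Lambda$ with $\|z-(t,\lambda_0)\|\le r$. By (C2) and compactness, $\omega(r)\to0$ as $r\to0$.

Put $r_n=n^{-1}+\|\Delta\|$. By (2), $r_n=O_p(n^{-1/2})$, and $\hat\lambda\in\Lambda$ with probability tending to one. On that event, the mean value theorem between $(t,\lambda_0)$ and $(\lceil nt\rceil/n,\hat\lambda)$ gives

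$$
\sup_t|\hat J(t)-J(t)-\Delta^\top g(t)|\le L/n+r_n\,\omega(r_n)=o_p(n^{-1/2}). \tag{6}
$$

Integrating against $Q-a$ and using (2), we see that the first terms of (4) and (5) differ by $o_p(n^{-1/2})$. As $g$ is bounded, (6) also gives
$$\delta_n:=\sup_t|\hat J(t)-J(t)|=O_p(n^{-1/2}).$$

**The second term.** For $t$ between $F_0(y)$ and $\hat F_0(y)$, we have $|\hat J(t)-J(F_0(y))|\le\delta_n+L|D(y)|$. So the second terms of (4) and (5) differ by at most

$$
\delta_n\int_{\mathbb R}|D|\,dy+L\int_{\mathbb R}D^2\,dy. \tag{7}
$$

Put $v=F_0(1-F_0)$, and note that $\int_{\mathbb R}v\,dy\le\mathbb E|Y|<\infty$. Each $D(y)$ is an average of $n$ independent centred indicators, with variance $v(y)$ and mean absolute value $2v(y)$. Hence

$$
\mathbb ED(y)^2=v(y)/n,\qquad \mathbb E|D(y)|\le\min\{2v(y),\,n^{-1/2}\}.
$$

It follows that $\mathbb E\int_{\mathbb R}D^2dy=O(n^{-1})$ and, by dominated convergence, that $\mathbb E\int_{\mathbb R}|D|\,dy\to0$. By Markov's inequality, (7) is $o_p(n^{-1/2})$. This proves (3), and the case $a=0$ is Theorem 3.1.

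**The ratio.** Take $a=e/c_{\boldsymbol X}=m(\boldsymbol x)$. Since $|\hat c_{\boldsymbol X}-c_{\boldsymbol X}|\le\delta_n$ and $c_{\boldsymbol X}>0$, we have $1/\hat c_{\boldsymbol X}=1/c_{\boldsymbol X}+O_p(n^{-1/2})$. Also $S_a=o_p(1)$ by (4), because $\bar{\boldsymbol\xi}$ and $\int_{\mathbb R}|D|\,dy$ are both $o_p(1)$. Dividing (3) by $\hat c_{\boldsymbol X}$ gives

$$
\hat m(\boldsymbol x)-m(\boldsymbol x)=\frac{S_a+o_p(n^{-1/2})}{\hat c_{\boldsymbol X}}=\frac{S_a}{c_{\boldsymbol X}}+o_p(n^{-1/2}),
$$

which is Theorem 3.2. ∎

## References

D. D. Boos. A differential for L-statistics. *Annals of Statistics*, 7:955–959, 1979.

T. Bouezmarni, Y. Rabhi, and C. Fontaine. A semiparametric copula-based estimation of the regression function for right-censored data. *Statistics*, 54:46–58, 2020.

L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13:581–599, 2007.

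H. Dette and P. Dörr. Testing for correct model specification in copula regression models. arXiv:2607.14930, 2026.

H. Dette, R. Van Hecke, and S. Volgushev. Some comments on copula-based regression. *Journal of the American Statistical Association*, 109:1319–1324, 2014.

S. Hamori, K. Motegi, and Z. Zhang. Copula-based regression models with data missing at random. *Journal of Multivariate Analysis*, 180:104654, 2020.

T. Kaji. Asymptotic theory of L-statistics and integrable empirical processes. arXiv:1910.07572, 2019.

T. Nagler and T. Vatter. Solving estimating equations with copulas. arXiv:1801.10576, 2018.

H. Noh, A. El Ghouch, and T. Bouezmarni. Copula-based regression estimation and inference. ISBA Discussion Paper 2012/10, Université catholique de Louvain, 2012.

H. Noh, A. El Ghouch, and T. Bouezmarni. Copula-based regression estimation and inference. *Journal of the American Statistical Association*, 108:676–688, 2013.

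B. Rémillard, B. Nasri, and T. Bouezmarni. On copula-based conditional quantile estimators. *Statistics & Probability Letters*, 128:14–20, 2017.

R. J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, New York, 1980.

G. R. Shorack. Functions of order statistics. *Annals of Mathematical Statistics*, 43:412–427, 1972.
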